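# Minimax Rates for Gaussian Process Regression Without Inducing Points Using the Conjugate Gradient Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The conjugate gradient lower bound (CGLB) of Artemev, Burt and van der Wilk bounds the log-determinant in the Gaussian process marginal likelihood using inducing points and the AM–GM inequality. We ask how many inducing points are needed for the *trained* model to predict well. For a $\beta$-smooth function in $d$ dimensions, sparse variational regression needs about $n^{d/(2\beta+d)}$ to reach the minimax rate. We show that CGLB can need none. With a wavelet kernel and no inducing points, maximising CGLB reduces to a convex problem whose solution attains the minimax rate, with smoothness and noise level unknown. For a sum of squared exponential kernels, no inducing points are needed when $\beta<d/2$, and $\sqrt n$ suffice for every $\beta$. For a single Matérn kernel we find the exact worst-case rate for each number of inducing points up to $n^{d/(2\beta+d)}$. This rate does not improve until the number passes an explicit threshold, and it is polynomially faster than the sparse variational rate until both become minimax.

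## 1 Introduction

A scalable approximation to the log marginal likelihood (LML) is mainly used to select hyperparameters, so it should be judged by the predictions that result. The usual way to guarantee good predictions is to spend enough computation that the approximation is close to the LML. Much less is known about training with a bound that is far from tight.

Artemev et al. (2021) proposed CGLB, which treats the two terms of the LML differently. Conjugate gradients (CG) make the quadratic term nearly exact. The log-determinant is bounded using $m$ inducing points, with the AM–GM inequality accounting for whatever these miss. On three of their five datasets, CGLB with 1024 inducing points has a lower test error than sparse variational regression (SGPR; Titsias, 2009) with 4096.

Once CG has converged, the inducing points affect the CGLB predictive mean only through the hyperparameters that are selected. It therefore makes sense to remove them altogether. SGPR then predicts zero, whereas CGLB becomes the LML with $\log\det K$ replaced by $n\log(\operatorname{tr}K/n)$. For a fixed continuous kernel this replacement typically costs a constant multiple of $n$ nats. We ask what such a bound can learn, and how the answer changes as inducing points are added.

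The answer depends on the kernel family. If each lengthscale has its own variance parameter, the AM–GM term alone can select a model that predicts at the minimax rate, with no logarithmic loss (Theorems 1 and 2). A single Matérn kernel cannot do this, and we give matching upper and lower bounds on its error (Theorem 3). Theorems 2 and 3 allow optimised inducing points, early stopping of CG and approximate maximisation. To our knowledge, these are the first rates for models trained with CGLB, and the first minimax guarantees for an inducing point bound with polynomially fewer than $n^{d/(2\beta+d)}$ points.

## 2 Background

In this section we fix the model and recall CGLB. We then review known rates for sparse methods and related work on kernel learning.

### 2.1 Gaussian Process Regression

We observe $y=\mathbf f_0+\varepsilon$, where $\mathbf f_0=f_0(X)$ holds the values of a function at $x_1,\dots,x_n\in[0,1]^d$, and $\varepsilon\sim\mathcal N(0,I)$. The true noise variance is set to one for convenience, and the model has to learn it. We assume that $f_0$ lies in a fixed ball $\mathcal C^\beta$ of the Hölder space of order $\beta>0$. Write $\|g\|_n^2=n^{-1}\|g(X)\|^2$ and

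$$b=2\beta/d,\qquad m_*=n^{1/(1+b)}=n^{d/(2\beta+d)}.$$

The minimax squared error is of order $m_*/n=m_*^{-b}$ (Stone, 1982).

We call the inputs *random* if they are i.i.d. with a density between $1/C_0$ and $C_0$. We call them *regular* if every cube in $[0,1]^d$ of side $h\ge C_0n^{-1/d}$ contains between $nh^d/C_0$ and $C_0nh^d$ of them, as a grid does.

The model has kernel $k$ and noise variance $\sigma^2$, jointly parameterised by $\theta$. Let $K_{ff}$ be the kernel matrix, with eigenvalues $\gamma_1\ge\dots\ge\gamma_n$, and let $K=K_{ff}+\sigma^2I$. With $c_n=-\frac n2\log2\pi$, the LML is

$$\log p_\theta(y)=c_n-\tfrac12y^\top K^{-1}y-\tfrac12\log\det K.$$

Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space (RKHS). The posterior mean $\mu=k(\cdot,X)K^{-1}y$ minimises

$$J(g)=\sigma^{-2}\|y-g(X)\|^2+\|g\|_k^2,\qquad\text{and}\qquad J(\mu)=y^\top K^{-1}y.\tag{1}$$

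Positive constants $c,C$ may change from line to line. They depend only on $d$, the ball $\mathcal C^\beta$, $C_0$ and the kernel family, and $n$ is assumed large. "With high probability" means with probability at least $1-C/n$.

### 2.2 The Conjugate Gradient Lower Bound

Given inducing points $Z$, let $q(x,\cdot)$ be the orthogonal projection of $k(x,\cdot)$ onto the span of $\{k(z,\cdot):z\in Z\}$. Let $Q_{ff}=q(X,X)$, $Q=Q_{ff}+\sigma^2I$ and $T=\operatorname{tr}(K-Q)$. For $v\in\mathbb R^n$, put $r=y-Kv$ and

$$U=r^\top Q^{-1}r+2y^\top v-v^\top Kv,\qquad V=\log\det Q+n\log\Big(1+\frac T{n\sigma^2}\Big).$$

Artemev et al. (2021) show that $U\ge y^\top K^{-1}y$, with equality at $v=K^{-1}y$, and that $V\ge\log\det K$. Their bound and predictor are

$$\mathcal L(\theta,Z,v)=c_n-\tfrac12U-\tfrac12V,\qquad \hat f=k(\cdot,X)v+q(\cdot,X)Q^{-1}r.$$

We write $G=\log p_\theta(y)-\mathcal L\ge0$ for the gap. An evaluation with $t$ steps of CG costs $O(nm^2+(t+1)n^2)$, so up to $\sqrt n$ inducing points do not change its order of cost.

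### 2.3 Rates of Convergence for Sparse Methods

Burt et al. (2020) bound the number of inducing points needed for the SGPR bound to be tight at fixed hyperparameters. Nieman et al. (2022) show that about $m_*$ spectral inducing variables give minimax contraction. Nieman et al. (2023, Theorem 7) show that polynomially fewer population spectral features do not, whatever the prior. Nieman and Szabó (2025) obtain adaptive rates by maximising the variational bound over a finite set of hyperparameters, with known noise and again at least about $m_*$ inducing variables. Stankewitz and Szabó (2024) give rates for CG approximations to the posterior of a given prior. Titsias (2025) and Bui et al. (2025) tighten the AM–GM term and give it a variational interpretation.

### 2.4 Kernel Learning with Trace Penalties

Criteria that use a trace in place of the log-determinant appear in multiple kernel learning (Lanckriet et al., 2004) and in the SPICE method (Stoica et al., 2011). Nickisch and Seeger (2011) compare such criteria with the LML. Their equivalence to lasso-type estimators is known (Bach et al., 2004; Mattsson et al., 2022), and Lemma 2 is an instance of it. Standard analyses of the resulting square-root group lasso set the penalty above the noise level by a margin (Belloni et al., 2011; Bunea et al., 2014). The penalty implied by CGLB has no such margin.

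## 3 Rates of Convergence for CGLB

In this section we state our results, and then prove them in turn. Standard estimates for stationary kernels are proved in the appendix.

### 3.1 Main Results

We consider three kernel families, none of which is tuned to $\beta$. Their resolution is limited by $P=n/(\log n)^{2d+2}$, which prevents the kernel from imitating the noise.

**Wavelet.** Fix any $\bar\beta$. There is an orthonormal basis of $L^2[0,1]^d$, arranged in blocks $\phi_j:[0,1]^d\to\mathbb R^{p_j}$, with $p_j\asymp2^{jd}$ and $\sup_x\|\phi_j(x)\|^2\le Cp_j$. For $\beta\le\bar\beta$, projection onto the blocks $j\le j_0$ has uniform error at most $C2^{-j_0\beta}$ on $\mathcal C^\beta$ (Cohen et al., 1993). We take
$$k(x,x')=\sum_{p_j\le P}a_j\,\phi_j(x)^\top\phi_j(x'),\qquad a_j\ge0,\quad\sigma^2>0.$$

**Squared exponential (SE) sum.** With $p_j=2^{jd}$ for $j\ge0$, we take
$$k(x,x')=\sum_{p_j\le P}a_j\exp(-4^j\|x-x'\|^2/2),\qquad a_j\in[0,n],\quad\sigma^2\in[1/n,n].$$

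**Matérn.** The smoothness $\nu>0$ is fixed. We learn the variance $a\in[0,n]$, the noise $\sigma^2\in[1/n,n]$ and one lengthscale $\ell$ with $1\le\ell^{-d}\le P$.

**Theorem 1.** *Take the wavelet family, random inputs and no inducing points, and let $\beta\le\bar\beta$. With high probability CGLB has a maximiser, and every maximiser satisfies*
$$\|\hat f-f_0\|_n^2+\|\hat f-f_0\|_{L^2}^2\le Cn^{-2\beta/(2\beta+d)}.$$

For the other two families we allow inexact training. Let $Z_m$ be the midpoint grid on $[0,1]^d$ with $\lfloor m^{1/d}\rfloor^d$ points, so that $Z_0=\emptyset$. An *$\eta$-fit* is any triple $(\hat\theta,\hat Z,\hat v)$ with $|\hat Z|\le m$ and

$$\mathcal L(\hat\theta,\hat Z,\hat v)\ge\sup_{\theta,v}\mathcal L(\theta,Z_m,v)-\eta.$$

This covers both keeping the inducing points on the grid and maximising over them. The slack left by stopping CG early counts towards $\eta$.

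**Theorem 2.** *Take the SE sum and arbitrary inputs. Suppose that either $\beta<d/2$ and $m\ge0$, or $\beta\ge d/2$ and $m\ge\sqrt n$. With high probability, every $m_*$-fit satisfies*
$$\|\hat f-f_0\|_n^2\le Cn^{-2\beta/(2\beta+d)}.$$
*For random inputs the same bound holds for $\|\hat f-f_0\|_{L^2}^2$.*

**Theorem 3.** *Take the Matérn family and regular inputs. Let $\alpha=1+2\nu/d$, and suppose that $b<\alpha$ and $0\le m\le m_*$. Define*
$$m_0=n^{\frac{\alpha-b}{2\alpha b+\alpha-b}},\qquad\bar m=\max(m,m_0),\qquad\rho=(n\bar m^{\alpha-1})^{-\frac b{\alpha+b}}.$$

1. *For every $f_0\in\mathcal C^\beta$, with high probability every $n\rho$-fit has $\|\hat f-f_0\|_n^2\le C\rho$.*
2. *For some $f_0\in\mathcal C^\beta$, depending on $X$ and $m$, with high probability every $n\rho$-fit has $\|\hat f-f_0\|_n^2\ge c\rho$.*

The Matérn rate is therefore $n^{-\alpha b/(2\alpha b+\alpha-b)}$ for all $m\le m_0$. It then improves with $m$, and becomes minimax at $m=m_*$.

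### 3.2 The Bound Without Inducing Points

We first relate the CGLB predictor to the posterior mean.

**Lemma 1.** *For all $\theta,Z,v$ we have $U=J(\hat f)$. Consequently,*
$$\sigma^{-2}\|\hat f(X)-\mu(X)\|^2+\|\hat f-\mu\|_k^2=U-y^\top K^{-1}y\le2G.$$

*Proof.* Let $w=Q^{-1}r$. Then $\hat f(X)=K_{ff}v+Q_{ff}w=y-\sigma^2(v+w)$. Since $q(x,\cdot)$ is a projection of $k(x,\cdot)$,
$$\|\hat f\|_k^2=v^\top K_{ff}v+2v^\top Q_{ff}w+w^\top Q_{ff}w.$$
Adding $\sigma^2\|v+w\|^2$ gives $J(\hat f)=v^\top Kv+2v^\top r+r^\top Q^{-1}r=U$. The second claim follows by expanding the quadratic $J$ around its minimiser. ∎

**Lemma 2.** *Let $m=0$, $y\ne0$ and $k=\sum_ja_jk_j$, where $a_j\ge0$ and $\sigma^2>0$ are free. Suppose $t_j=n^{-1}\sum_ik_j(x_i,x_i)>0$. At any maximiser of CGLB, $\hat f=\sum_jg_j$ for a minimiser of*
$$\Big\|y-\sum_jg_j(X)\Big\|+\sum_j\sqrt{t_j}\,\|g_j\|_{k_j}.\tag{2}$$
*A maximiser exists whenever (2) has a minimiser with non-zero residual.*

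*Proof.* Maximising over $v$ gives $U=y^\top K^{-1}y$, so $\hat f=\mu$ by Lemma 1. Put $\tau=\operatorname{tr}K/n$. The weights $w_\sigma=\sigma^2/\tau$ and $w_j=a_jt_j/\tau$ sum to one. We have $\mathcal L=c_n-F(w)/(2\tau)-\frac n2\log\tau$, where by (1)
$$F(w)=\min_{(g_j)}\Big\{\frac{\|y-\sum_jg_j(X)\|^2}{w_\sigma}+\sum_j\frac{t_j\|g_j\|_{k_j}^2}{w_j}\Big\},$$
with $0/0=0$. The minimising $g_j$ sum to $\mu$. The best $\tau$ is $F(w)/n$, so maximising $\mathcal L$ amounts to minimising $F$. By Cauchy–Schwarz, the infimum over $w$ of the expression in braces is the square of (2). If the residual is non-zero, it is attained by weights proportional to the terms of (2). ∎

We recall two concentration inequalities.

**Proposition 1** (Boucheron et al., 2013, Theorem 5.6). *For a fixed matrix $A$, $\|A\varepsilon\|\le\|A\|_F+\|A\|\sqrt{2x}$ with probability at least $1-e^{-x}$. With high probability, $\big|\|\varepsilon\|-\sqrt n\big|\le C\sqrt{\log n}$.*

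**Proposition 2** (Tropp, 2012, Theorem 1.1). *Let $\xi_1,\dots,\xi_n\in\mathbb R^M$ be i.i.d. with $\mathbb E\xi_i\xi_i^\top=I$ and $\|\xi_i\|^2\le B$. Then $\frac12I\preceq\frac1n\sum_i\xi_i\xi_i^\top\preceq\frac32I$ with probability at least $1-2Me^{-n/(10B)}$.*

*Proof of Theorem 1.* Let $\Phi_j$ have rows $\phi_j(x_i)^\top$, and let $\Phi=[\Phi_j]_j$. Then $t_j=\|\Phi_j\|_F^2/n\le Cp_j$. By Proposition 2, applied after whitening, and Proposition 1, with high probability
$$cI\preceq\Phi^\top\Phi/n\preceq CI,\qquad\|\Phi_j^\top\varepsilon\|\le\sqrt{nt_j}+C\sqrt{n\log n}\ \text{ for all }j,$$
and $\big|\|\varepsilon\|-\sqrt n\big|\le C\sqrt{\log n}$.

Here (2) is the convex function $\|y-\Phi\vartheta\|+\sum_j\sqrt{t_j}\|\vartheta_j\|$. Let $\hat\vartheta$ minimise it, and put $\hat r=y-\Phi\hat\vartheta$. As $\Phi$ has fewer than $n$ columns, $\hat r\neq0$ almost surely, so CGLB has a maximiser. The optimality conditions are
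$$\Phi_j^\top\hat r=\|\hat r\|\sqrt{t_j}\,\zeta_j,\qquad\|\zeta_j\|\le1,\qquad\hat\vartheta_j^\top\zeta_j=\|\hat\vartheta_j\|.$$

Let $\vartheta^*$ hold the wavelet coefficients of $f_0$ in the blocks with $p_j\le m_*$, and be zero elsewhere. Then $h=\mathbf f_0-\Phi\vartheta^*$ has $\|h\|^2\le Cnm_*^{-b}=Cm_*$. Put $\delta=\hat\vartheta-\vartheta^*$ and $e=\|\Phi\delta\|$. Since $\hat r=h+\varepsilon-\Phi\delta$,
$$\big|\|\hat r\|-\sqrt n\big|\le e+C\sqrt{m_*},\qquad e^2=h^\top\Phi\delta+\sum_j\delta_j^\top\Phi_j^\top(\varepsilon-\hat r).$$
If $p_j>m_*$ then $\delta_j=\hat\vartheta_j$, so $\delta_j^\top\Phi_j^\top\hat r=\|\hat r\|\sqrt{t_j}\|\delta_j\|$. This cancels the leading term $\sqrt{nt_j}\|\delta_j\|$ of the noise. For every $j$ we obtain
$$\delta_j^\top\Phi_j^\top(\varepsilon-\hat r)\le\|\delta_j\|\Big(2\sqrt{nt_j}\,\mathbf 1\{p_j\le m_*\}+\sqrt{t_j}\,(e+C\sqrt{m_*})+C\sqrt{n\log n}\Big).$$
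There are $O(\log n)$ blocks, and $\|\delta\|\le Ce/\sqrt n$. By Cauchy–Schwarz,
$$e^2\le Ce\Big(\sqrt{m_*}+\sqrt{P/n}\,(e+\sqrt{m_*})+\log n\Big).$$
Since $P/n\to0$, we get $e^2\le Cm_*$ and $\|\delta\|^2\le Cm_*/n$. Adding the truncation error gives both bounds. ∎

**Remark.** With orthogonal blocks, (2) is a form of blockwise shrinkage, which is a classical route to adaptation (Cai, 1999). Theorem 1 shows that the constant produced by the AM–GM inequality already gives enough shrinkage, without tuning.

### 3.3 Bounds on the Prediction Error

The preceding proof uses the linear independence of the blocks. For stationary kernels we use the value of the bound instead. Let $p_0$ be the true density of $y$, and define the *deficit*
$$\Delta=\log p_0(y)-\mathcal L(\theta,Z,v).$$
We show that a small deficit forces good predictions, under two conditions on the family.

- **(A1)** We have $\sigma^2\in[1/n,n]$. There is a set of at most $\exp(C\log^2n)$ parameters $\theta'$ such that every $\theta$ satisfies $|\sigma^2-\sigma'^2|+\|K_{ff}-K'_{ff}\|\le n^{-5}$ for one of them.
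- **(A2)** For a fixed $\kappa\in(0,\frac12)$, every $\theta$ satisfies $\gamma_{\lceil n/2\rceil}\le\frac12\gamma_{\lceil\kappa n\rceil}+1/n$.

Condition (A1) holds for the SE sum and the Matérn family. Each has $O(\log n)$ parameters, whose ranges and Lipschitz constants are polynomial in $n$. Condition (A2) says that the kernel has no white noise component, and we check it below. Write $H=K_{ff}K^{-1}$.

**Lemma 3.** *Assume (A1) and (A2), and fix a unit vector $u\in\mathbb R^n$. With high probability, the following hold simultaneously for all $W\in[\log^2n,\,cn]$ and all $(\theta,Z,v)$ with $\Delta\le W$:*

1. $G+\mathbf f_0^\top K^{-1}\mathbf f_0\le CW$;
2. $|\sigma^2-1|+\gamma_{\lceil n/2\rceil}\le C\sqrt{W/n}\le\frac12$;
3. $\|\hat f-f_0\|_n^2\le CW/n$;
4. $|u^\top H\varepsilon|\le C\log n$.

The first step of the proof is the Hellinger affinity argument of Barron and Cover (1991). Because $\mathcal L$ is a lower bound, no covering of $Z$ or $v$ is needed.

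*Proof.* Let $\lambda_i=\gamma_i+\sigma^2$. The affinity between two Gaussians gives
$$B_\theta:=-\log\int\sqrt{p_0p_\theta}=\frac14\mathbf f_0^\top(K+I)^{-1}\mathbf f_0+\frac12\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}.$$
Markov's inequality for $\sqrt{p_\theta/p_0}$ shows that $\log(p_0/p_\theta)(y)\ge2B_\theta-2x$ with probability at least $1-e^{-x}$. Combine this with Proposition 1 and a union bound over the set in (A1). With high probability, $\|y\|^2\le Cn$ and every member of the set satisfies
$$\log\frac{p_0(y)}{p_\theta(y)}\ge2B_\theta-C\log^2n,\quad\|H\varepsilon\|\le\|H\|_F+C\log n,\quad|u^\top H\varepsilon|\le C\log n.\tag{3}$$
Since $\|K^{-1}\|\le n$ and $H=I-\sigma^2K^{-1}$, a perturbation of size $n^{-5}$ changes each quantity in (3) by $O(1/n)$. Hence (3) holds for every $\theta$, which proves part 4.

Now $\Delta=\log(p_0/p_\theta)(y)+G$, so $2B_\theta+G\le CW$. We have $\log\frac{1+\lambda}{2\sqrt\lambda}\ge c\min\{1,(\lambda-1)^2\}$ for all $\lambda>0$, so
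$$G+\mathbf f_0^\top(K+I)^{-1}\mathbf f_0+\sum_i\min\{1,(\lambda_i-1)^2\}\le CW.\tag{4}$$

Let $i$ be $\lceil\kappa n\rceil$ or $\lceil n/2\rceil$. At least $\kappa n$ eigenvalues are as far from one as $\lambda_i$ is. For $W\le cn$ with $c$ small, (4) therefore gives $|\lambda_i-1|\le C\sqrt{W/n}$. By (A2),
$$\gamma_{\lceil n/2\rceil}\le\lambda_{\lceil\kappa n\rceil}-\lambda_{\lceil n/2\rceil}+2/n\le C\sqrt{W/n}.$$
Part 2 follows, since $\sigma^2=\lambda_{\lceil n/2\rceil}-\gamma_{\lceil n/2\rceil}$. In particular $K+I\preceq3K$, and (4) gives part 1.

For part 3, write
$$\hat f(X)-\mathbf f_0=(\hat f-\mu)(X)-\sigma^2K^{-1}\mathbf f_0+H\varepsilon.$$
The first term has squared norm at most $2\sigma^2G$ by Lemma 1. The second has squared norm at most $\sigma^2\mathbf f_0^\top K^{-1}\mathbf f_0$. For the third, use (3) and
$$\|H\|_F^2\le\sum_i\min\{1,4\gamma_i^2\}\le8\sum_i\min\{1,(\lambda_i-1)^2\}+8n(\sigma^2-1)^2\le CW.\qquad∎$$

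To bound the deficit of a fit, it suffices to exhibit one good kernel. Let $T_m$ be the value of $T$ at $Z=Z_m$.

**Lemma 4.** *Fix a kernel $k$ in the family and a function $g$ in its RKHS. With high probability, every $\eta$-fit satisfies*
$$\Delta\le\eta+n\|f_0-g\|_n^2+\tfrac12\|g\|_k^2+\tfrac12\Gamma+\log n,$$
*where $\Gamma=\min\{\operatorname{tr}K_{ff},\ \log\det(I+K_{ff})+T_m\}$ is computed from $k$.*

*Proof.* Evaluate $\mathcal L$ at $k$, $\sigma^2=1$, $Z_m$ and $v=K^{-1}y$. We have $V\le\log\det(I+Q_{ff})+T_m\le\Gamma$. With $h=\mathbf f_0-g(X)$, (1) gives
$$U\le\|\varepsilon\|^2+2\varepsilon^\top h+\|h\|^2+\|g\|_k^2.$$
With high probability, $2\varepsilon^\top h\le2\|h\|\sqrt{2\log n}\le\|h\|^2+2\log n$. The claim follows from $\log p_0(y)=c_n-\frac12\|\varepsilon\|^2$. ∎

### 3.4 Sums of Squared Exponential Kernels

Consider a Matérn or SE kernel with variance $a$ and lengthscale $\ell\le1$. Let $\alpha=1+2\nu/d$ in the Matérn case, and let $\alpha>1$ be any fixed number in the SE case. Put
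$$p=\ell^{-d},\qquad s=na/p,\qquad D=ps^{1/\alpha}.$$
For a Matérn kernel, roughly $p$ eigenvalues are of size $s$, and roughly $D$ exceed the noise level.

**Lemma 5.** *For arbitrary inputs, the following hold.*

1. *For $m\ge1$, $T_m\le CD^\alpha m^{1-\alpha}$. For a sum of SE kernels, $T_m$ is at most the sum of these bounds.*
2. *$\gamma_i\le C(D/i)^\alpha$ for all $i$, and $\log\det(I+K_{ff})\le CD$.*
3. *If the Fourier transform of $g$ is supported in $\{\|\omega\|\le2\lambda\}$, then $\|g\|_k^2\le C(n/s)(1+\ell\lambda)^{\alpha d}\|g\|_{L^2(\mathbb R^d)}^2$. In the SE case we require $\ell\lambda\le1$.*

**Lemma 6.** *There is a space $\mathcal P$ of functions on $[0,1]^d$, with an orthonormal basis satisfying $\sup_x\sum_i\varphi_i(x)^2\le Cn/\log^2n$, that has the following property. For every SE sum $k$ and every $g$ in its RKHS, some element of $\mathcal P$, depending linearly on $g$, is within $n^{-2}\|g\|_k$ of $g$ uniformly on $[0,1]^d$.*

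We also recall the Littlewood–Paley decomposition.

**Proposition 3** (Triebel, 1983). *Each $f_0\in\mathcal C^\beta$ has an extension to $\mathbb R^d$ of the form $\sum_{j\ge0}g_j$, where the Fourier transform of $g_j$ is supported in $\{\|\omega\|\le2^{j+1}\}$ and $\|g_j\|_\infty+\|g_j\|_{L^2(\mathbb R^d)}\le C2^{-j\beta}$.*

*Proof of Theorem 2.* By Lemma 6, $\dim\mathcal P\le Cn/\log^2n$. The evaluation map from the RKHS to $\mathbb R^n$ is within $n^{-3/2}$ of a map of rank at most $\dim\mathcal P$. Its squared singular values are the $\gamma_i$, so $\gamma_{\lceil n/2\rceil}\le n^{-3}$ and (A2) holds.

We apply Lemma 4 with $g=\sum_{p_j\le m_*}g_j$, for which $n\|f_0-g\|_\infty^2\le Cm_*$. Set $a_j=0$ when $p_j>m_*$. All sums below run over $p_j\le m_*$. Assigning $g_j$ to the $j$th kernel, Lemma 5(3) gives
$$\|g\|_k^2\le C\sum_jp_j^{1-b}/a_j.$$

If $b<1$, take $a_j=(p_j^{1-b}/n)^{1/2}$. For any $m$,
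$$\|g\|_k^2+\Gamma\le\|g\|_k^2+n\sum_ja_j\le C\sum_j(np_j^{1-b})^{1/2}\le C(nm_*^{1-b})^{1/2}=Cm_*.$$

If $b\ge1$, then $m\ge\sqrt n\ge m_*$. Take $a_j=p_j^{-b}$, so that $\|g\|_k^2\le Cm_*$. With $\alpha=b+2$, the $j$th kernel has $D_j=m_*(p_j/m_*)^{1/(b+2)}\le m$. The map $A\mapsto\log\det(I+A)$ is subadditive on positive semi-definite matrices, so Lemma 5 gives
$$\Gamma\le C\sum_j(D_j+D_j^\alpha m^{1-\alpha})\le C\sum_jD_j\le Cm_*.$$

In both cases every $m_*$-fit has $\Delta\le Cm_*$, and Lemma 3 gives the first claim.

For random inputs we follow Cohen et al. (2013). By Proposition 2, with high probability $\|h\|_{L^2}\le C\|h\|_n$ for all $h\in\mathcal P$. In the fitted RKHS, the squared norm of $\hat f$ is at most $U\le y^\top K^{-1}y+2G\le Cn$. In the RKHS constructed above, that of $g$ is at most $Cm_*$. By Lemma 6, $\hat f-g$ is uniformly within $Cn^{-3/2}$ of $\mathcal P$. Hence $\|\hat f-g\|_{L^2}\le C\|\hat f-g\|_n+Cn^{-3/2}$, and the bound on $\|f_0-g\|_\infty$ completes the proof. ∎

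### 3.5 Matérn Kernels

For the Matérn family we also need lower bounds on eigenvalues. Fix a smooth function $0\le\psi\le1$, supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. For $M=N^d$, define the bumps $\psi_l(x)=\psi(N(x-z_l))$, where $z_l$ runs over $Z_M$. They have disjoint supports. For regular inputs and $M\le cn$, they satisfy $\|\psi_l(X)\|^2\ge cn/M$. For a small constant $c_1$, the functions
$$f_\xi=c_1\Big(2+M^{-b/2}\sum_l\xi_l\psi_l\Big),\qquad\xi\in\{-1,1\}^M,\tag{5}$$
lie in $\mathcal C^\beta$ for every $M$, and are bounded below by $c_1$.

**Lemma 7.** *For the Matérn family and regular inputs, $\gamma_1\le Cs$, and $\gamma_i\ge c(D/i)^\alpha$ for $p\le i\le cn$. Also $K_{ff}\preceq(D^\alpha/n)K^{(1)}$, where $K^{(1)}$ is the kernel matrix for $a=\ell=1$.*

Lemmas 5 and 7 give $\gamma_{\lceil n/2\rceil}\le C\kappa^\alpha\gamma_{\lceil\kappa n\rceil}$, so (A2) holds for small $\kappa$.

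Put $\bar D=\rho^{-1/b}$. The definitions in Theorem 3, together with $m_0\le\bar m\le m_*$, give
$$\bar m\le\bar D\le m_*\le n\rho=\bar D^\alpha\bar m^{1-\alpha},\qquad n\rho^{2-1/\alpha}\le\bar D.\tag{6}$$
When $m\le m_0$ we also have $\bar D^{1-b/\alpha}=m_0$.

*Proof of Theorem 3(1).* In Lemma 4, take the kernel with $s=1/\rho$ and $p=\bar D^{1-b/\alpha}$. It has $D=\bar D$, $1\le p\le P$ and $a=sp/n\le1$. Take $g=\sum_{2^{jd}\le\bar D}g_j$, so that $\|f_0-g\|_\infty^2\le C\rho$. Since $\beta<\alpha d/2$, Lemma 5(3) gives
$$\|g\|_k\le C\sqrt{n\rho}\sum_{2^{jd}\le\bar D}2^{-j\beta}(1+\ell2^j)^{\alpha d/2}\le C\sqrt{n\rho}\,\big(1+\bar D^{-b/2}(\bar D/p)^{\alpha/2}\big)\le C\sqrt{n\rho}.$$
If $m\le m_0$, then $p=\bar m$ and $\Gamma\le sp=\bar D^\alpha p^{1-\alpha}=n\rho$. Otherwise $\Gamma\le C(\bar D+\bar D^\alpha m^{1-\alpha})\le Cn\rho$. So every $n\rho$-fit has $\Delta\le Cn\rho$, and Lemma 3 applies. ∎

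For the lower bound, we first show that the gap in the AM–GM inequality limits the resolution of the fitted kernel, wherever the inducing points are placed.

**Lemma 8.** *In the setting of Theorem 3, suppose $\|f_0\|_n\ge c_1$. With high probability, every $n\rho$-fit has $D\le C\bar D$. If the fit has $p\ge m$, then also $a\le C\rho$.*

*Proof.* By the preceding proof, Lemma 3 applies with $W=Cn\rho$. In particular $\frac12\le\sigma^2\le2$. Lemma 7 gives $c_1^2n/(2+Cs)\le\mathbf f_0^\top K^{-1}\mathbf f_0\le Cn\rho$, so
$$s\ge c/\rho.\tag{7}$$

Let $e_1\ge\dots\ge e_n$ be the eigenvalues of $K-Q$, and let $t=T/n$. By Weyl's inequalities, $\gamma_{i+m}\le e_i\le\gamma_i$. The ratios $w_i=(\sigma^2+e_i)/(\sigma^2+t)$ have mean one. Since $Q\succeq\sigma^2I$, we have $\log\det K\le\log\det Q+\sum_i\log(1+e_i/\sigma^2)$. Therefore
$$\sum_i(w_i-1-\log w_i)\le V-\log\det K\le2G\le Cn\rho,\tag{8}$$
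and each summand is non-negative.

For $i\ge n/2$ we have $e_i\le\gamma_i\le\frac12$. If $t>1$, these indices have $w_i\le5/6$, which contradicts (8) because $\rho\to0$. So $t\le1$ and $w_i\ge e_i/3$. As $w-1-\log w\ge w/7$ for $w\ge2$, (8) gives
$$\sum_{i:\,e_i\ge6}e_i\le Cn\rho.$$

Let $M=\lceil\max(m,p)\rceil$, which is $o(n)$. By Lemma 7, $e_i\ge\gamma_{2M}\ge c(D/M)^\alpha$ for all $i\le M$. Hence
$$D\le CM\qquad\text{or}\qquad D^\alpha M^{1-\alpha}\le Cn\rho.\tag{9}$$

If $p<m$, then $M=m\le\bar m$, and by (6) either alternative gives $D\le C\bar D$.

If $p\ge m$, then $M\le2p$, and (7) rules out the first alternative. The second gives $na=sp\le Cn\rho$. Using (7) and (6),
$$D=sp\cdot s^{1/\alpha-1}\le Cn\rho^{2-1/\alpha}\le C\bar D.\qquad∎$$

*Proof of Theorem 3(2).* Let $\Lambda$ be a large constant, chosen last. The constants below do not depend on it. Use (5) with $N=\lceil(\Lambda\bar D)^{1/d}\rceil$, so that $M\asymp\Lambda\bar D$.

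Let $\Pi$ project onto the orthogonal complement of the leading $\lfloor M/2\rfloor$ eigenvectors of $K^{(1)}$. The vectors $\psi_l(X)$ are orthogonal, so $\sum_l\|\Pi\psi_l(X)\|^2\ge(cn/M)(M/2)$. Averaging over signs shows that $\|\Pi f_\xi(X)\|^2\ge cnM^{-b}$ for some $\xi$. Take $f_0=f_\xi$ and $u=\Pi\mathbf f_0/\|\Pi\mathbf f_0\|$. Then, using Lemma 5(2) for $K^{(1)}$,
$$u^\top\mathbf f_0\ge c\Lambda^{-b/2}\sqrt{n\rho},\qquad u^\top K^{(1)}u\le CnM^{-\alpha}.$$

By Lemmas 7 and 8, every $n\rho$-fit has $u^\top K_{ff}u\le C(D/M)^\alpha\le C\Lambda^{-\alpha}$. Write $\hat f(X)=h(X)+H\varepsilon$, where $h=\hat f-\mu+k(\cdot,X)K^{-1}\mathbf f_0$. By Lemmas 1 and 3,
$$\|h\|_k\le\sqrt{2G}+(\mathbf f_0^\top K^{-1}\mathbf f_0)^{1/2}\le C\sqrt{n\rho}.$$
The reproducing property gives $|u^\top h(X)|\le\|h\|_k(u^\top K_{ff}u)^{1/2}$. Together with Lemma 3(4),
$$\sqrt n\,\|\hat f-f_0\|_n\ge u^\top(\mathbf f_0-\hat f(X))\ge\big(c\Lambda^{-b/2}-C\Lambda^{-\alpha/2}\big)\sqrt{n\rho}-C\log n.$$
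Since $b<\alpha$, the bracket is positive for large $\Lambda$. The last term is negligible because $n\rho\ge m_*$. ∎

## 4 Comparison with Sparse Methods

The lower bound of Nieman et al. (2023) concerns spectral features. A standard entropy argument gives a similar limit for our kernels, with learned hyperparameters and inducing points.

**Lemma 9.** *Take regular inputs, $m\le m_*$, and the SE sum or Matérn family. Fix $A>0$, on which constants may now depend. There is an $f_0\in\mathcal C^\beta$ such that every $g=\sum_{l\le m}w_lk_\theta(z_l,\cdot)$ with $z_l\in[0,1]^d$ and $|w_l|\le n^A$ satisfies*
$$\|g-f_0\|_n^2\ge c\big((m+\log n)\log n\big)^{-b}.$$

*Proof.* These functions have $O(m+\log n)$ parameters, whose ranges and Hölder constants are polynomial in $n$. They therefore have a uniform $n^{-b}$-net of logarithmic size at most $C(m+\log n)\log n$. By the Varshamov–Gilbert bound, there are $e^{M/8}$ sign vectors that pairwise differ in at least $M/4$ places. The corresponding functions (5) are $cM^{-b/2}$-separated in $\|\cdot\|_n$. If $M$ is a large multiple of $(m+\log n)\log n$, they outnumber the net. One of them is then at least half this separation from every point of the net. ∎

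The SGPR mean has this form. Its coefficients are polynomially bounded when $\|y\|\le n$ and an inverse-polynomial jitter is added to the inducing point covariance. Up to logarithms, its worst-case squared error is then at least $m^{-b}$.

With the same Matérn family, CGLB has error of order $\bar D^{-b}$, where $\bar D\ge m\,(n/m^{1+b})^{1/(\alpha+b)}$. This is a polynomial improvement whenever $m$ is polynomially smaller than $m_*$. For example, $d=8$ and $\nu=\beta=3/2$ give the following rates.

| Method | Inducing points | Worst-case squared error |
|---|---|---|
| SGPR, either family | $\sqrt n$ | at least $n^{-3/16}\approx n^{-0.19}$, up to logarithms |
| CGLB, Matérn | $0$ to $n^{32/65}$ | $n^{-33/130}\approx n^{-0.25}$ |
| CGLB, Matérn | $n^{8/11}$ | $n^{-3/11}\approx n^{-0.27}$ (minimax) |
| CGLB, SE sum | $0$ | $n^{-3/11}$ (minimax) |

The improvement does not require an accurate estimate of the kernel variance. At $m=0$, Lemma 8 shows that the fitted Matérn variance tends to zero even when $f_0$ is bounded away from zero. The noise variance is nevertheless estimated consistently, by Lemma 3.

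The exponent at $m=0$ is $(2+1/b-1/\alpha)^{-1}$, which increases as $\nu$ decreases. For $\beta<d/2$ it tends to the minimax exponent as $\nu\to0$. With few inducing points, the rate therefore favours a kernel that is rougher than the function being learned.

## 5 Conclusion

CGLB can select a model that predicts at the minimax rate even when it is a poor approximation to the LML. With a single Matérn kernel, too few inducing points cause a polynomial loss, which Theorem 3 determines exactly. Giving each lengthscale its own variance removes this loss, using at most $\sqrt n$ inducing points for SE kernels and none for wavelets.

Our results concern the predictive mean and the noise variance. They do not address the calibration of the predictive variance, or the number of optimiser and CG steps needed to reach a fit. We also leave open whether the SE sum needs any inducing points when $\beta\ge d/2$.

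## Appendix A: Bounds for Stationary Kernels

Write $k(x,x')=\int e^{i\omega^\top(x-x')}S(\omega)\,d\omega$. Up to normalising constants, $S$ is $(s/n)(1+\ell^2\|\omega\|^2)^{-\alpha d/2}$ for a Matérn kernel and $(s/n)e^{-\ell^2\|\omega\|^2/2}$ for an SE kernel. The second expression is at most a constant times the first, for any fixed $\alpha$. If $\tilde g$ is the Fourier transform of $g$, then $\|g\|_k^2$ is a constant times $\int|\tilde g|^2/S$.

### A.1 Proof of Lemma 5

Part 3 follows directly from the formula for the norm.

For part 1 we use local polynomial reproduction, following Wu and Schaback (1993). Fix an integer $R>(\alpha-1)d/2$, and let $N=\lfloor m^{1/d}\rfloor$. If $N<R$, then $m$ is bounded and $T_m\le na\le D^\alpha$ suffices.

Otherwise, interpolate at $x$ from the nearest $R\times\dots\times R$ block of grid points. The Lagrange weights satisfy $\sum_z|w_z|\le C$, the nodes are within $C/N$ of $x$, and polynomials of degree less than $R$ are reproduced. By Taylor's theorem,
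$$k(x,x)-q(x,x)\le\int\Big|e^{i\omega^\top x}-\sum_zw_ze^{i\omega^\top z}\Big|^2S(\omega)\,d\omega\le C\int\min\{1,\|\omega\|/N\}^{2R}S(\omega)\,d\omega.$$
Since $S(\omega)\le C(D^\alpha/n)\|\omega\|^{-\alpha d}$, this is at most $C(D^\alpha/n)N^{d(1-\alpha)}$. Summing over the inputs gives the claim. The bounds used are linear in $S$, so they add over a sum of kernels.

For part 2, $Q_{ff}\preceq K_{ff}$ has rank at most $m$, so $\sum_{i>m}\gamma_i\le T_m$. Taking $m=\lfloor i/2\rfloor$ gives the eigenvalue bound for $i\ge2$. Also $\gamma_1\le na\le D^\alpha$. Finally,
$$\log\det(I+K_{ff})\le\int_0^\infty\log\big(1+C(D/x)^\alpha\big)\,dx\le CD.\qquad∎$$

### A.2 Proof of Lemma 6

Let $\ell$ be the smallest lengthscale in the sum, and let $R=\lceil\log n\rceil$. Let $\mathcal P$ consist of the functions that are polynomials of degree less than $R$ in each variable on each dyadic cube of side $\ell$. The piecewise Legendre basis satisfies
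$$\sum_i\varphi_i(x)^2\le\ell^{-d}R^{2d}\le Cn/\log^2n.$$
Since $\sum_ja_j\le n^2$, the $R$th derivative of $g$ in a unit direction $e$ is at most
$$\|g\|_k\Big(\int(e^\top\omega)^{2R}S(\omega)\,d\omega\Big)^{1/2}\le\|g\|_k\,n\,\ell^{-R}\sqrt{2^RR!}.$$
The Taylor polynomial on each cube therefore has error at most $\|g\|_k\,n(2d)^{R/2}/\sqrt{R!}$. For large $n$ this is less than $n^{-2}\|g\|_k$. ∎

### A.3 Proof of Lemma 7

Partition $[0,1]^d$ into cubes of side $1/\lceil1/\ell\rceil$. Each contains at most $Cn/p$ inputs, and the kernel decays exponentially in $\|x-x'\|/\ell$. Every row sum of $K_{ff}$ is therefore at most $Cna/p=Cs$, and so is $\gamma_1$.

For $p\le i\le cn$, take $N=\lceil i^{1/d}\rceil$ and $M=N^d$, so that $\ell N\ge1$. Let $g=\sum_lw_l\psi_l$, and fix an integer $R\ge\alpha d/2$. Scaling and disjointness of the supports give
$$\int(1+\|\omega\|^2/N^2)^R|\tilde g|^2\le C\|w\|^2/M.$$
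As $1+\ell^2\|\omega\|^2\le(\ell N)^2(1+\|\omega\|^2/N^2)$, we obtain
$$\|g\|_k^2\le C\frac nM\Big(\frac MD\Big)^\alpha\|w\|^2,\qquad\text{while}\qquad\|g(X)\|^2\ge c\frac nM\|w\|^2.$$
These functions form a space of dimension $M$. The Courant–Fischer theorem, applied to the evaluation map, gives $\gamma_i\ge\gamma_M\ge c(D/M)^\alpha\ge c(D/i)^\alpha$.

Lastly, $S(\omega)$ is a fixed constant times $(D^\alpha/n)(\ell^{-2}+\|\omega\|^2)^{-\alpha d/2}$. Since $\ell\le1$, this is at most $D^\alpha/n$ times the density for $a=\ell=1$. ∎
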